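# The Probability That a Smooth Gaussian Weak Bilevel Optimization Problem Has a Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how often a nonconvex weak (pessimistic) bilevel optimization problem has a solution. The strategy sets are large flat tori. The two objective functions are smooth stationary Gaussian fields with a common, normalized, compactly supported covariance and correlation $\cos\varphi$. The relative size of the tori determines an angle $\varphi_1$. The probability of existence tends to $1$ if $0<\varphi\le\varphi_1$, to $0$ if $\varphi_1+\pi/2\le\varphi<\pi$, and to an explicit number in between, independent of the covariance. For independent objectives on two equal circles, the limit is $\sqrt2-1$. In the middle range it decays like $\cos^d(\varphi-\varphi_1)$, up to polynomial factors, as the leader's dimension $d$ grows with both angles fixed. We also find the limit law of the number of tied responses at the optimum. With probability tending to one, existence or nonexistence persists under small $C^2$ perturbations.

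**Keywords.** Bilevel optimization; Existence of solutions; Gaussian fields; Stability analysis.

**2020 Mathematics Subject Classification.** 90C26, 91A65, 60G60, 60G70.

## 1. Introduction

Let $X$ and $Y$ be compact sets and let $F,f:X\times Y\to\mathbb R$ be continuous. The weak bilevel optimization problem is

$$(S):\qquad \min_{x\in X}\ \sup_{y\in\mathscr M(x)}F(x,y),\qquad \mathscr M(x)=\operatorname*{Argmin}_{y\in Y}f(x,y).$$

A leader chooses $x$, a follower responds with a point of $\mathscr M(x)$, and the leader prepares for the worst such response. His marginal function is in general only upper semicontinuous, so $(S)$ may have no solution.

Existence is known when $\mathscr M$ is lower semicontinuous, and under hypotheses of convexity [1], linearity [2] or weak analyticity [16]. Recent convergence theorems for approximation methods assume lower semicontinuity of the marginal function [7, 20]. Without it, one turns to surrogates such as viscosity solutions [14]. Smoothness alone does not restrict the possible pathologies [5].

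Keraoui, Saissi and Aboussoror [11] obtain existence without convexity by linking the two objective functions. Their link forces every response to be a worst one for the leader (Remark 2.1), as happens when $F=-f$. At the opposite extreme $F=f$, a solution also exists. This raises the question studied here: *for nonconvex data, is existence the rule or the exception, and how does the answer depend on the link between the objectives?*

Genericity arguments cannot decide this. Mirrlees [17] observed that the leader's optimum can lie at a jump of the response in a nonexceptional way; see also [9]. Both existence and nonexistence can persist under smooth perturbations (Proposition 2.1). The two alternatives therefore have to be measured.

We take $F$ and $f$ to be smooth Gaussian fields of finite range, with correlation $\cos\varphi$, on large tori $X$ and $Y$ of dimensions $d$ and $k$. The precise assumptions are (2.1)–(2.3). Suppose that the volumes satisfy $\log|X|/\log|Y|\to\gamma^2\in(0,\infty)$, and put $\varphi_1=\arctan\gamma$. Theorem 4.1 shows that

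$$\mathbb P\big((S)\text{ has a solution}\big)\longrightarrow
\begin{cases}
1,&0<\varphi\le\varphi_1,\\
P_0\in(0,1),&\varphi_1<\varphi<\varphi_1+\pi/2,\\
0,&\varphi_1+\pi/2\le\varphi<\pi .
\end{cases}$$

The number $P_0$ is explicit and depends only on $d,\gamma,\varphi$. For $d=1$,

$$P_0=\frac{\sin\varphi}{\sin\varphi+(\sqrt2-\cos\varphi)\tan(\varphi-\varphi_1)}.$$

For fixed $\gamma,\varphi$ and large $d$, it equals $\cos^d(\varphi-\varphi_1)$ up to polynomial factors (Theorem 4.2). In this model, then, partial agreement of interests gives existence, in every dimension and without any convexity assumption. Partial antagonism does not: the limit is $0$ at correlations arbitrarily close to $-1$, although every problem with correlation $-1$ is solvable.

We know of no earlier computation of this probability for continuous nonconvex problems. The closest works concern finite games. They include the generic theory of leadership games [21], the dichotomy between pure and unstable commitments [6], average-case results on the value of commitment [13], and the effect of payoff correlation on pure Nash equilibria [19].

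The parabolic shape and Poisson behavior of high Gaussian peaks are classical [15, 18]. The random envelope that describes our follower in the limit is a known max-stable field [10], whose cells are studied in [8]. The weights attached to these cells are analogous to the Wills functional [22]. Our contribution is to reduce the bilevel problem to these objects and to evaluate the resulting law.

Section 2 gives a deterministic criterion, the model and the tools. Section 3 describes the problem near the leader's optimum. Section 4 contains the main results, and Section 5 concludes.

## 2. Preliminaries

### 2.1. The order of a problem

From now on $X,Y$ are flat tori and $F,f$ are of class $C^2$. We use the payoffs $B=-f$ and $A$, a positive multiple of $-F$. Let $G$ be the graph of $\mathscr M$. A maximizer of $A$ on the compact set $G$ is called an *optimistic solution*.

**Definition 2.1.** A point $(x,y_0)\in G$ is *regular of order $r$* if the following hold.

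i) $\mathscr M(x)=\{y_0,\dots,y_r\}$ consists of $r+1$ nondegenerate maximizers of $B(x,\cdot)$. They extend to local $C^1$ branches $y_i(\cdot)$, with values $m_i=B(\cdot,y_i(\cdot))$.

ii) The vectors $\nabla(m_i-m_0)(x)$, $1\le i\le r$, are linearly independent, and the gradient of $A(\cdot,y_0(\cdot))$ at $x$ equals $\sum_i\mu_i\nabla(m_i-m_0)(x)$ with all $\mu_i>0$.

Problem $(S)$ has *order $r$* if every optimistic solution $(x,y_0)$ is regular of order $r$ and satisfies $A(x,y_i)<A(x,y_0)$ for $1\le i\le r$.

Thus order $0$ means that the response is unique and nondegenerate at every optimistic solution. Given continuous $F_n\to F$ and $f_n\to f$, uniformly, and $\varepsilon_n\searrow0$, let $(S_n)$ be the regularized problem of [11]. Its leader's objective is $F_n$, and $\mathscr M(x)$ is replaced by the closure of the set of strict $\varepsilon_n$-minimizers of $f_n(x,\cdot)$.

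**Proposition 2.1.** *Assume that $(S)$ has order $r$.*

i) *$(S)$ has a solution if and only if $r=0$.*

ii) *Every problem sufficiently close to $(S)$ in $C^2$ has order $r$.*

iii) *If $r=0$, every accumulation point of solutions of the problems $(S_n)$ solves $(S)$.*

*Proof.* Let $(x,y_0)$ be an optimistic solution, with payoff $V$. Near $x$, all responses lie on the branches $y_i$. By linear independence, there are points $x'\to x$ with $\mathscr M(x')=\{y_0(x')\}$, and their payoffs tend to $V$. Hence $V$ is also the supremum of the leader's guaranteed payoff. It is attained at $\bar x$ exactly when all pairs $(\bar x,y)\in G$ are optimistic solutions. This proves i).

Under uniformly convergent perturbations, limits of approximate responses are responses. Testing with the points $x'$ shows that the perturbed optimal payoffs, optimistic or regularized, have lower limit at least $V$. So perturbed optimistic solutions accumulate only at optimistic solutions. The same holds for solutions of $(S_n)$ paired with exact perturbed responses. This gives iii).

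For ii), take perturbed optimistic solutions converging to $(x,y_0)$. The perturbed branches and their values converge in $C^1$. The Karush–Kuhn–Tucker (KKT) conditions hold for the constraints $m_i\le m_0$. By linear independence, the multipliers converge to the $\mu_i>0$, so all $r$ constraints are eventually active. The other conditions persist by continuity. □

**Remark 2.1.** In [11], assumptions (3.4) and (3.8) give $-F\le f$. Assumptions (3.5) and (3.7), with compactness, give $\min_Yf(x,\cdot)\le-F(x,y')$ for all $y'$. Hence every point of $\mathscr M(x)$ maximizes $F(x,\cdot)$ on $Y$.

### 2.2. The random problem

Fix $d,k\ge1$ and put $N=d+k$. We use the following assumptions.

- **(2.1)** $K\in C^\infty(\mathbb R^N)$ is positive definite and compactly supported, with $K(0)=1$ and $\nabla^2K(0)=-I$.
- **(2.2)** $X=\mathbb R^d/L_1\mathbb Z^d$ and $Y=\mathbb R^k/L_2\mathbb Z^k$, where $L_1,L_2\to\infty$ and $\log|X|/\log|Y|\to\gamma^2\in(0,\infty)$.
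- **(2.3)** $F$ and $f$ are centered, jointly Gaussian stationary fields on $X\times Y$. Each has covariance $K$, and their cross-covariance is $K\cos\varphi$, with $\varphi\in(0,\pi)$ fixed.

A suitably scaled autocorrelation of a radial bump function satisfies (2.1). If $L_1=L_2$, then $\gamma^2=d/k$. Limits refer to (2.2), and "whp" means with probability tending to one. The letters $c,C$ denote positive constants independent of $L_1,L_2$. Put

$$t=\cot\varphi,\qquad \kappa=\gamma t,\qquad \sigma=\gamma^2+\kappa .$$

Then $\kappa\ge1$ means $\varphi\le\varphi_1$, and $\sigma\le0$ means $\varphi\ge\varphi_1+\pi/2$. We write $A=-F/\sin\varphi=Z+tB$, where $Z$ is an independent copy of $B$.

Fix $\rho\ge1$ such that $K(w)=0$ for $|w|\ge\rho$. The fields are independent on sets at mutual distance at least $\rho$. Also $K(w)\le1-c\min(|w|^2,1)$, since $K(w)=1$ at some $w\ne0$ would make $K$ periodic.

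Let $\bar\Phi$ be the standard normal tail. Put $s=\sqrt{2\log|Y|}$, and define $u\sim s$ and $z\sim\gamma s$ by

$$|Y|\,s^k\,\bar\Phi(u)=(2\pi)^{k/2},\qquad |X|\,s^d\,\bar\Phi(z)=1 .$$

The rescaled payoffs are

$$v=s(B-u),\qquad \zeta=\gamma s(Z-z),\qquad \Theta=\zeta+\kappa v .$$

Maximizing $A$ is the same as maximizing $\Theta$. By log-concavity of $\bar\Phi$, there are $\vartheta,\vartheta'\to1$ such that, for all real $j$,

$$\bar\Phi(u+j/s)\le\bar\Phi(u)e^{-\vartheta j},\qquad \bar\Phi\big(z+j/(\gamma s)\big)\le\bar\Phi(z)e^{-\vartheta'j}. \tag{1}$$

On bounded sets, the density of $v(0)$ at $j$ is $(1+o(1))\bar\Phi(u)e^{-j}$, and that of $\zeta(0)$ is $(1+o(1))\bar\Phi(z)e^{-j}$.

### 2.3. Probabilistic tools

The $C^2$ norm of a smooth Gaussian field on a fixed ball has Gaussian tails [3, Section 2.1].

Let $H$ be $B$ or $Z$, and let $T$ be $X\times Y$ or $\{0\}\times Y$, of dimension $n$. The Kac–Rice formula [4, Chapter 6] states that, for a nonnegative functional $\mathcal F$,

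$$\mathbb E\sum_{p\in T,\ \nabla_TH(p)=0}\mathcal F(H(p+\cdot))=\frac{|T|}{(2\pi)^{n/2}}\,\mathbb E\Big[|\det\nabla_T^2H(0)|\,\mathcal F(H)\ \Big|\ \nabla_TH(0)=0\Big]. \tag{2}$$

For a Poisson process $\Pi$ with diffuse intensity $\nu$, the Mecke formula [12, Chapter 4] states that

$$\mathbb E\sum_{J\subset\Pi,\ |J|=r}\mathcal F(J,\Pi\setminus J)=\frac1{r!}\int\mathbb E\,\mathcal F(J,\Pi)\,\nu^{\otimes r}(dJ).$$

We also need the following standard form of the Poisson limit theorem.

**Lemma 2.1.** *Consider stationary marked point processes on tori whose side tends to infinity, with a bounded range of dependence. Assume that the total intensity of the marks converges weakly to a finite measure $\nu$. Assume also that, for each fixed $\ell$, the expected number of points with another point within distance $\ell$ tends to zero. Then the marks converge in law to a Poisson process with intensity $\nu$.*

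*Proof.* Pack the torus with cubes of side $\ell$, separated by corridors wider than the dependence range. The contributions of the cubes are independent and identically distributed. Each is nonempty with vanishing probability, and cubes with several points have negligible total contribution. Their union therefore converges to a Poisson process. The corridors carry a fraction $O(1/\ell)$ of the intensity. Let $\ell\to\infty$. □

## 3. A Localization and Rescaling Approach

### 3.1. High values of the fields

For $q=(x_q,y_q)$, write

$$B(q+w)=B(q)K(w)+B_q(w).$$

The residual $B_q$ is independent of $B(q)$ and vanishes at $0$. Let $E_q$ be its $C^2$ norm on $\{|w|\le4\rho\}$. The law of $E_q$ is eventually independent of $L_1,L_2$, and it has Gaussian tails. Call $q$ *$\Lambda$-tame* if $|v(q)|\le\Lambda$ and $E_q\le\Lambda$.

**Lemma 3.1.** *Fix $R$, and let $D$ be the ball of radius $R/s$ centered at $q$.*

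i) *For all $j\in\mathbb R$ and $\Lambda\ge0$,*
$$\mathbb P\big(\max_Dv\ge j,\ E_q\ge\Lambda\big)\le2\bar\Phi(u)e^{-\vartheta j}\,\mathbb E\big[e^{CE_q};E_q\ge\Lambda\big].$$

ii) *Eventually $\mathbb P(\max_Dv\ge-R,\ q\text{ is not }\Lambda\text{-tame})\le\epsilon(\Lambda)\bar\Phi(u)$, where $\epsilon(\Lambda)\to0$ as $\Lambda\to\infty$.*

iii) *Uniformly over $\Lambda$-tame $q$,*
$$v(q+\omega/s)=v(q)+\langle\nabla B(q),\omega\rangle-\tfrac12|\omega|^2+o(1)\quad\text{in }C^2_{\rm loc},$$
*and $v(q+\omega/s)\le\Lambda+\Lambda|\omega|-c|\omega|^2$ for $|\omega|\le4\rho s$.*

iv) *There are $\delta_0,\delta_1>0$ with the following property, for large $s$. If $B(q)\ge s/2$, $E_q\le\delta_0s$ and $|x-x_q|\le1/s$, then $B(x,\cdot)$ has a unique maximizer on $\{|y-y_q|\le3\rho\}$. It lies in the ball $\{|y-y_q|<\delta_1\}$, on which $\nabla_y^2B\preceq-(s/8)I$.*

*Statements* i)–iii) *also hold for $Z$, with $\zeta,z,\vartheta'$ in place of $v,u,\vartheta$, and with the paraboloid $\zeta(q)+\gamma\langle\nabla Z(q),\omega\rangle-\gamma^2|\omega|^2/2$.*

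*Proof.* On $D$ we have $0<K\le1$ and $|B_q|\le RE_q/s$. Put $h=u+(j-RE_q)/s$. If $h>0$, then $\max_Dv\ge j$ implies $B(q)\ge h$. If $h\le0$, then $2\bar\Phi(h)\ge1$. So the probability of this event given $B_q$ is at most $2\bar\Phi(h)$, and (1) gives i).

For ii), discard large $E_q$ by i). The preceding argument then bounds $v(q)$ from below, and (1) controls its upper tail.

Statement iii) follows from Taylor's formula, $B(q)/s\to1$, and the upper bound on $K$.

For iv), choose $\delta_1\le1$ such that $\nabla^2K\preceq-I/2$ on $\{|w|\le2\delta_1\}$. For $\delta_0\le1/8$ this gives the Hessian bound. If $\delta_1\le|y-y_q|\le3\rho$, then
$$B(x,y)\le B(q)(1-c\delta_1^2)+\delta_0s,\qquad B(x,y_q)\ge B(q)(1-C/s^2)-\delta_0 .$$
The second bound exceeds the first when $\delta_0$ is small. The proofs for $Z$ are identical. □

We record two facts about the conditional law in (2). Given also $H(0)=h\asymp s$, we have $H=hK+H^\circ$, where the law of $H^\circ$ does not depend on $h$. Consequently:

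- **(3.1)** $h^{-n}|\det\nabla_T^2H(0)|\to1$ in $L^1$.
- **(3.2)** For fixed $\ell$, whp $H|_T$ has no other critical point within distance $\ell$ with value at least $h-1$.

Indeed, whp $H|_T$ is strictly concave on a fixed small ball about $0$. Outside that ball and within distance $\ell$, it is at most $(1-c)h+O_{\mathbb P}(1)$.

**Lemma 3.2.** *Let $U\subset X$ be a ball of radius $1/s$, and let $Y'$ be the complement in $Y$ of a ball of radius $4\rho$. For $0\le j\le s^2/3$,*
$$\mathbb P\Big(\min_{x\in U}\sup_{y\in Y'}v(x,y)<-j\Big)\le C\exp(-ce^{j/2}).$$
*In particular, whp $v\ge-s^2/3$ on $G$.*

*Proof.* Let $s/2\le h\le u$. The set $Y'$ contains $c|Y|$ unit balls at mutual distance at least $10\rho$. In each, take $cs^k$ points separated by $1/s$, and pair them with the center of $U$.

Call such a point $q$ successful if $h\le B(q)\le h+1/s$ and $E_q\le\Lambda$, where $\Lambda$ is a median of $E_q$. This has probability at least $c\bar\Phi(h)$. Success implies
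$$B(q+w)\le(h+1/s)(1-c|w|^2)+\Lambda|w|\qquad(|w|\le2),$$
so a unit ball contains at most $C$ successful points. It therefore contains one with probability at least $cs^k\bar\Phi(h)$, independently for different balls.

Success also gives $B(x,y_q)\ge h-C_1/s$ for all $x\in U$. For $j\ge C_1$, take $h=u-(j-C_1)/s$. The normal hazard rate is at least $s/2$ on $[h,u]$, so $\bar\Phi(h)\ge c\bar\Phi(u)e^{j/2}$. This proves the estimate. The last assertion follows by covering $X$ with $O(|X|s^d)$ balls. □

A *seed of level $R_0$* is a critical point $p$ of $Z$ with $|\zeta(p)|\le R_0$ and $|v(p)|\le R_0$.

**Proposition 3.1.** *Let $\kappa<1$. For all $R,\epsilon>0$ there is $R_0$ such that, eventually, with probability at least $1-\epsilon$, every point of $G$ with $\Theta\ge-R$ lies within $R_0/s$ of a seed of level $R_0$.*

*Proof.* Cover $X\times Y$ by products $U\times V$ of balls of radius $1/s$. Their number is $O(1/(\bar\Phi(u)\bar\Phi(z)))$. Let $j\ge-s^2/3-1$ be an integer. Suppose that $U\times V$ contains a point of $G$ with $j\le v<j+1$ and $\Theta\ge-R$. Then
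$$\max_{U\times V}\zeta\ge-R-\kappa j-|\kappa|,\qquad \max_{U\times V}v\ge j,\qquad \min_{x\in U}\sup_{y\in Y'}v(x,y)<j+1,$$
where $Y'$ is the complement of the ball of radius $4\rho$ concentric with $V$. These three events are independent. By Lemmas 3.1 and 3.2, the expected number of such products is at most

$$Ce^{\vartheta'R}\,e^{(\vartheta'\kappa-\vartheta)j}\,\tau_j,\qquad
\tau_j=\begin{cases}1,&j\ge0,\\ \exp(-ce^{|j|/2}),&j<0.\end{cases} \tag{3}$$

This bound holds for all real $\kappa$ and $R$. For $\kappa<1$ it is uniformly summable in $j$. Hence, outside an event of probability $\epsilon/2$, all the points in question satisfy $|v|\le R_1$ and $\zeta\ge-R_1$ for some constant $R_1$.

Apply Lemma 3.1 i) and ii) to the independent fields $B$ and $Z$. For large $\Lambda$, outside a further event of probability $\epsilon/2$, each product containing such a point has a center that is $\Lambda$-tame for both fields. By Lemma 3.1 iii), $Z$ has a critical point within $C/s$ of that center, at which $\zeta$ and $v$ are bounded. □

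### 3.2. Convergence results of the lower level

Let $\mathcal G$ be the standard Gaussian measure on $\mathbb R^d$. Let $\Pi$ be a Poisson process on $\mathbb R\times\mathbb R^d$ with intensity $e^{-v}dv\,\mathcal G(dg)$.

**Lemma 3.3.** *Fix $R$. The pairs $(v(0,y),\nabla_xB(0,y))$, taken over the critical points $y$ of $B(0,\cdot)$ with $|v(0,y)|\le R$, converge in law to $\Pi$ restricted to $\{|v|\le R\}$.*

*Proof.* The vector $\nabla_xB(0)$ has law $\mathcal G$ and is independent of $(B(0),\nabla_yB(0))$. By (2), (3.1) and the choice of $u$, the intensities converge as stated. By (3.2), Lemma 2.1 applies. □

The limiting leader's problem is the following. Given an additional point $(v_0,g_0)$, put

$$\mathcal C=\big\{\xi\in\mathbb R^d:\ v_0+\langle g_0,\xi\rangle\ge v+\langle g,\xi\rangle\ \text{ for all }(v,g)\in\Pi\big\},$$

$$\Psi=\max_{\xi\in\mathcal C}\Big\{\kappa\big(v_0+\langle g_0,\xi\rangle\big)-\frac\sigma2|\xi|^2\Big\}, \tag{4}$$

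with $\Psi=-\infty$ if $\mathcal C$ is empty.

**Lemma 3.4.** *For almost every $(v_0,g_0)$, almost surely, $\mathcal C$ is empty or is a polytope with linearly independent active constraint gradients at each point. In the latter case, all maximizers in* (4) *have the same number $r$ of active constraints, with positive multipliers. If $\sigma\le0$, then $r=d$.*

*Proof.* For each $R$, finitely many points of $\Pi$ satisfy $v+R|g|\ge-R$, so the constraints are locally finite. The point $g_0$ is interior to the convex hull of finitely many of the $g$, so $\mathcal C$ is bounded. By absolute continuity, any $d$ of the vectors $g_i-g_0$ are independent, and no $d+1$ constraints are simultaneously active.

At a maximizer, the KKT condition is
$$\kappa g_0-\sigma\xi=\sum_{i=1}^r\mu_i(g_i-g_0). \tag{5}$$
Suppose $\sigma\ne0$, and fix the active set and the $g_i$. Then $\mu$ is an invertible affine function of $(v_i-v_0)_i$, so almost surely no multiplier vanishes. For $\sigma>0$ the maximizer is unique. For $\sigma<0$ the objective is strictly convex, so every maximizer is a vertex.

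For $\sigma=0$ we have $\kappa\ne0$. Almost surely $g_0$ is not in the span of fewer than $d$ of the vectors $g_i-g_0$. Thus (5) has $d$ positive multipliers. □

For $0\le r\le d$, define
$$\mathcal W_r=\int\mathbb E\big[e^{\Psi};\ \mathcal C\ne\emptyset,\ r\text{ active constraints at the maximum}\big]\,e^{-v_0}dv_0\,\mathcal G(dg_0).$$
These weights are not all zero.

### 3.3. Convergence results of the upper level

Fix $R_0$ and a radius $R$. The *window* of a seed $p$ is the closed ball of radius $R/s$ about $p$. We give $p$ a mark $(\Theta_p,r_p)$. Here $\Theta_p$ is the maximum of $\Theta$ on the part of $G$ in the window, or $-\infty$ if that part is empty. We put $r_p=r$ if that part is nonempty and all its maximizers are regular of order $r$, with their other responses outside the window. Otherwise $r_p=*$.

**Proposition 3.2.** *For each $R_0$, one can let $R\to\infty$ so slowly that the marks converge in law to a Poisson process with finite intensity $\nu_{R_0}$. As $R_0\to\infty$, the restriction of $\nu_{R_0}$ to $\{\theta>-\infty\}$ increases to*
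$$\Big(\frac{\gamma^2}{2\pi}\Big)^{d/2}\sum_{r=0}^d\mathcal W_r\,e^{-\theta}d\theta\otimes\delta_r. \tag{6}$$

*Proof.* **Step 1: the intensity of seeds.** By (2), (3.1) and independence of $B$ and $Z$, the total intensity of the values $(\zeta(p),v(p))$ at seeds converges to
$$(2\pi)^{-d/2}\gamma^Ne^{-\zeta-v}\,d\zeta\,dv\qquad\text{on }[-R_0,R_0]^2. \tag{7}$$
It remains to find the law of the mark of a seed at $0$, conditionally on $\nabla Z(0)=0$, $\zeta(0)=\zeta$ and $v(0)=v$. We first keep $R$ fixed and write $x=\xi/s$, with $|\xi|\le R$.

**Step 2: the responses.** Realize the conditioned field as $B=B'+(u+v/s-B'(0))K$, with $B'$ unconditioned. Then $B=B'$ outside the ball of radius $\rho$. The gradient $(g_0,\eta)=\nabla B(0)$ is standard normal.

By Lemma 3.1 iii) and the implicit function theorem, whp there is a branch $y_0(\xi)$ of nondegenerate local maximizers such that, in $C^1$,
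$$s\,y_0(\xi)=\eta+o(1),\qquad v(\xi/s,y_0(\xi))=v_0+\langle g_0,\xi\rangle-\tfrac12|\xi|^2+o(1),$$
where $v_0=v+|\eta|^2/2$.

In the rest of this step we discard events of arbitrarily small probability. Since the branch $y_0$ is available, every response has rescaled value at least $-R_1$, for some constant $R_1$. The second bound in Lemma 3.1 iii) then shows that every response with $|y|\le3\rho$ lies on this branch.

Cover $\{|x|\le R/s\}\times Y$ by $O(|Y|s^k)$ balls of radius $(R+1)/s$ centered on the slice $x=0$. By Lemma 3.1 ii) for $B'$, every remaining response lies in a ball with a $\Lambda$-tame center. By iii), it lies on a branch issuing from a critical point of $B'(0,\cdot)$ whose rescaled value is in a fixed interval $[-R_2,R_2]$.

A second application of ii) and iii) shows that all critical points with values in this interval have such branches. If $(v_i,g_i)$ is the pair attached to one of them in Lemma 3.3, then its branch is nondegenerate and has rescaled value
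$$v_i+\langle g_i,\xi\rangle-\tfrac12|\xi|^2+o(1)\quad\text{in }C^1 .$$
Whp none of these critical points has $|y|\le3\rho$. Those with $|y|>3\rho$ are independent of $(g_0,\eta)$. So their pairs converge, jointly with $(g_0,\eta)$, to the points of an independent copy of $\Pi$ with $|v|\le R_2$. For large $R_2$, the other points of $\Pi$ impose no constraint on $\{|\xi|\le R\}$.

**Step 3: the leader's problem.** Only the branch $y_0$ can meet the window. On it, Lemma 3.1 iii) for $Z$ gives
$$\Theta=\zeta-\frac{\gamma^2}2|\eta|^2+\kappa\big(v_0+\langle g_0,\xi\rangle\big)-\frac\sigma2|\xi|^2+o(1)\quad\text{in }C^1 .$$
By Step 2, the constraints expressing that $y_0(\xi)$ is a response converge in $C^1$ to those of $\mathcal C$. Pass to almost surely convergent versions.

If $\mathcal C$ is empty, the window eventually misses $G$. Suppose instead that $\mathcal C\times\{\eta\}$ is nonempty and lies in the ball of radius $R-1$. By Lemma 3.4, the feasible sets converge to $\mathcal C$. So the maximum values converge, and maximizers accumulate at maximizers of (4). Their KKT multipliers converge to positive limits, as in Proposition 2.1. Thus the mark converges to
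$$\big(\zeta-\gamma^2|\eta|^2/2+\Psi,\ r\big).$$
The remaining case has probability tending to zero as $R\to\infty$. By dominated convergence in (7) and a diagonal argument, the intensities of the marks converge for some $R\to\infty$ with $R\le s/2$.

To identify the limit, note that $e^{-v}e^{-|\eta|^2/2}dv=e^{-v_0}dv_0$. Let $R_0\to\infty$, substitute $\theta=\zeta-\gamma^2|\eta|^2/2+\Psi$, and integrate over $\eta$. This gives (6).

**Step 4: the Poisson limit.** Projected to $X$, the marked seeds form a stationary process with bounded dependence range. Fix $\ell$. By (2) and (3.2), the expected number of seeds with another seed within any fixed distance in $X\times Y$ tends to zero.

Sufficiently distant unit cubes carry independent unmarked seed processes, each of mean $O(1/(|X||Y|))$. Hence the expected number of distant pairs whose $x$-coordinates are within $\ell$ is $O(1/|X|)$. Lemma 2.1 applies. □

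## 4. Existence of Solutions to Problem $(S)$

For $-\gamma<t<1/\gamma$, that is, for $\varphi_1<\varphi<\varphi_1+\pi/2$, put $a_0=(1+t^2)^{-d/2}$ and, for $1\le r\le d$,

$$a_r=\binom dr\frac{\prod_{i=1}^r(i-\gamma t)}{(\gamma+t)^r}\,(r+1+t^2)\int_{\mathbb R_+^r}\frac{d\lambda}{\big(1+(t+\sum_i\lambda_i)^2+|\lambda|^2\big)^{d/2+1}}. \tag{8}$$

These numbers are positive and finite.

**Proposition 4.1.** *If $\sigma>0$ and $\kappa<1$, then $\mathcal W_r=(\sigma/\gamma^2)^d\,\Gamma(1-\kappa)\,a_r$. If $\kappa=1$, then $\mathcal W_0=\infty$.*

*Proof.* For $\sigma>0$, the KKT conditions characterize the maximizer of (4). Apply the Mecke formula to the active points $(v_i,g_i)$, $1\le i\le r$.

For fixed $g_0,\dots,g_r$, replace $(v_0,\dots,v_r)$ by $(h,\mu)\in\mathbb R\times\mathbb R_+^r$. Here $\xi$ is given by (5), and $v_i=h-\langle g_i,\xi\rangle$. The Jacobian is $\sigma^{-r}\Delta$, where $\Delta$ is the Gram determinant of the vectors $g_i-g_0$.

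We have $\Psi=\kappa h-\sigma|\xi|^2/2$. The probability that the other points of $\Pi$ satisfy their constraints at $\xi$ is $\exp(-e^{-h+|\xi|^2/2})$. Integration in $h$ gives

$$\mathcal W_r=\frac{\Gamma(r+1-\kappa)}{r!\,\sigma^r}\int_{\mathbb R_+^r}\int\Delta\,e^{-\gamma^2|\xi|^2/2}\prod_{i=0}^re^{\langle g_i,\xi\rangle-|\xi|^2/2}\,\mathcal G(dg_i)\,d\mu .$$

For $r=0$ and $\kappa=1$, the integral in $h$ diverges. Assume now that $\kappa<1$.

Let $b=(\kappa+\sum_i\mu_i,-\mu_1,\dots,-\mu_r)$. Then $\sum_ib_i=\kappa$ and $\sigma\xi=\sum_ib_ig_i$. Substitute $g_i'=g_i-\xi$. This leaves $\Delta$ unchanged, gives $\gamma^2\xi=\sum_ib_ig_i'$, and contributes the Jacobian $(\sigma/\gamma^2)^d$. The inner integral becomes

$$(\sigma/\gamma^2)^d\ \mathbb E\Big[\Delta\,\exp\Big(-\frac{|\sum_ib_ig_i'|^2}{2\gamma^2}\Big)\Big],$$

with independent standard Gaussian vectors $g_i'$.

Put $Q=1+|b|^2/\gamma^2$. The exponential factor has mean $Q^{-d/2}$. After normalization, it gives each of the $d$ independent coordinate vectors in $\mathbb R^{r+1}$ the covariance $\Sigma=(I+bb^\top/\gamma^2)^{-1}$. The covariance matrix of the $r$ differences from the zeroth entry has determinant
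$$\det\Sigma\cdot\mathbf 1^\top\Sigma^{-1}\mathbf 1=\frac{r+1+t^2}{Q}.$$
By the Cauchy–Binet formula, the mean of $\Delta$ under this law is $d!/(d-r)!$ times that determinant. Substituting $\mu=\gamma\lambda$ gives (8), and gives $a_0$ when $r=0$. □

We can now state the main result.

**Theorem 4.1.** *Assume* (2.1)–(2.3). *For $0\le r\le d$, the probability that $(S)$ has order $r$ converges to a number $P_r$, and $\sum_rP_r=1$. Moreover:*

i) *if $0<\varphi\le\varphi_1$, then $P_0=1$;*

ii) *if $\varphi_1<\varphi<\varphi_1+\pi/2$, then $P_r=a_r/(a_0+\dots+a_d)$;*

iii) *if $\varphi_1+\pi/2\le\varphi<\pi$, then $P_d=1$.*

*The probability that $(S)$ has a solution converges to $P_0$. Whp, its solvability or unsolvability persists under all sufficiently small $C^2$ perturbations.*

*Proof.* The last two assertions follow from the others and Proposition 2.1.

**Case $\kappa<1$.** The measure (6) has infinite total mass. By Proposition 3.2, $\max_G\Theta$ is therefore bounded below in probability. Fix $\epsilon>0$. By Proposition 3.1, for large $R_0$ and with probability at least $1-\epsilon$, every optimistic solution lies in the window of a seed of level $R_0$.

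The limiting marks have a diffuse intensity in $\theta>-\infty$. So, outside an event of vanishing probability, the largest finite $\Theta_p$ belongs to a single seed $p$. The optimistic solutions are then exactly the maximizers in its window. Their other responses lie outside the window and are strictly worse for the leader. Thus $(S)$ has order $r_p$.

If $\sigma\le0$, Lemma 3.4 gives $r_p=d$ whp, which proves iii).

If $\sigma>0$, the weights $\mathcal W_r$ are finite. A Poisson process with intensity (6) then has a highest point, whose second coordinate equals $r$ with probability $\mathcal W_r/\sum_j\mathcal W_j$. This point belongs to the truncated process with probability tending to one as $R_0\to\infty$. Proposition 4.1 gives ii).

**Case $\kappa=1$.** Since $\mathcal W_0=\infty$, Proposition 3.2 gives $\max_G\Theta\to\infty$ in probability. Call $(x,y)\in G$ exceptional if $\mathscr M(x)$ is not a single nondegenerate maximizer.

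Suppose that a product $U\times V$ with center $q$ contains an exceptional point with $v\ge j\ge0$. By Lemma 3.1 iv), either $E_q>\delta_0s$, or $v\ge j$ somewhere on $U\times\{|y-y_q|>3\rho\}$. The latter event has probability at most $Ce^{-\vartheta j}$ and is independent of the fields on $U\times V$. Using Lemma 3.1 i) for the former, we may replace $\tau_j$ in (3), for $j\ge0$, by $e^{-\vartheta j}+e^{-cs^2}$.

Whp $v\le Cs^2$ everywhere. Since $\vartheta'-\vartheta\to0$, the sum of the resulting bounds over $j\le Cs^2$ is $O(e^{\vartheta'R})$. Thus $\Theta$ is bounded above in probability on the exceptional points. Whp none of them is optimal, so the order is $0$.

**Case $\kappa>1$.** Put $\hat A=-F$ and $\bar\gamma=\sqrt{1+\gamma^2}$. Then $B=\hat A\cos\varphi+Z'\sin\varphi$, with $Z'$ an independent copy of $\hat A$. Choose $\delta>0$ with $\bar\gamma\cos\varphi>1+4\delta$.

Take a $1/s$-net of $X\times Y$ with $e^{(\bar\gamma^2/2+o(1))s^2}$ points, containing a $\rho$-separated subset of the same exponential size. Call a net point $q$ good if

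- $B(q)\ge(1+2\delta)s$ and $E_q\le\delta_0s$;
- $B\le(1+\delta)s$ on $\{|x-x_q|\le1/s,\ |y-y_q|\ge3\rho\}$.

By Lemma 3.1 iv), if $q$ is good and $|x-x_q|\le1/s$, then $\mathscr M(x)$ is a single nondegenerate maximizer.

Let $0<\delta'\le\delta$. Conditionally on $\hat A(q)\ge(\bar\gamma-\delta')s$, the point $q$ fails to be good with probability at most $e^{-cs^2}$, with $c$ independent of $\delta'$. This follows from the Gaussian tails of $Z'(q)$ and $E_q$ and from Lemma 3.1 i), since $Z'(q)$, $E_q$ and the distant field are independent of $\hat A(q)$. The expected number of net points above this level is at most $e^{(\bar\gamma\delta'+o(1))s^2}$. For small $\delta'$, whp all of them are good.

Let $q$ maximize $\hat A$ on the separated subset. Then $\hat A(q)=(\bar\gamma+o_{\mathbb P}(1))s$, so whp $q$ is good. The gradients of $B$ on that subset are independent of the values of $\hat A$ there, so $\nabla B(q)=O_{\mathbb P}(1)$. By Lemma 3.1 iv), the response to $x_q$ lies within $O_{\mathbb P}(1/s)$ of $y_q$.

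A union bound gives $\max|\nabla\hat A|\le Cs$ whp. Hence $\max_G\hat A\ge(\bar\gamma-o_{\mathbb P}(1))s$. It follows that whp every optimistic solution is within $1/s$ of a good point, and the order is $0$. □

The next result describes the effect of the leader's dimension on the limit law.

**Theorem 4.2.** *Fix $\gamma$ and $\varphi\in(\varphi_1,\varphi_1+\pi/2)$. There is $C$ such that, for all $d\ge2$,*
$$d^{-C}\cos^d(\varphi-\varphi_1)\le P_0\le d^{C}\cos^d(\varphi-\varphi_1).$$
*Under the law $(P_r)$, the ratio $r/d$ converges in probability, as $d\to\infty$, to $\alpha=(1-\gamma\cot\varphi)/(1+\gamma^2)$.*

*Proof.* In (8), write $\lambda=\beta e$, with $e$ uniformly distributed on the unit simplex. The radial measure is $\beta^{r-1}d\beta/(r-1)!$. The ratio $\prod_{i\le r}(i-\kappa)/(r-1)!$ is of order $r^{1-\kappa}$. Put
$$J(\beta)=\frac{\gamma+t+\beta}{(\gamma+t)\sqrt{1+(t+\beta)^2}} .$$
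Let $b_r(\beta)$ be the binomial probability of $r$ successes in $d$ trials with success probability $\beta/(\gamma+t+\beta)$. Dropping $|\lambda|^2$ in (8) gives, for $r\ge1$,
$$a_r\le d^C\int_0^\infty J(\beta)^d\,\frac{b_r(\beta)}{\beta}\,\frac{d\beta}{1+(t+\beta)^2},\qquad \frac{b_r(\beta)}\beta\le\frac d{\gamma+t}. \tag{9}$$

The function $J$ has its unique maximum $J_*=\sqrt{1+\gamma^2}/(\gamma+t)$ at $\beta_*=1/\gamma-t>0$, and its limit at infinity is smaller. The success probability at $\beta_*$ is $\alpha$. Also $a_0=J(0)^d$. Hence $\sum_ra_r\le d^CJ_*^d$. By (9) and the binomial tail bound, the terms with $|r/d-\alpha|>\epsilon$ are exponentially smaller than $J_*^d$.

For the lower bound, take $r=\lfloor\alpha d\rfloor$ and $\beta\in[\beta_*,\beta_*+1/d]$. Since $\mathbb E|e|^2=2/(r+1)$, Jensen's inequality shows that retaining $|\lambda|^2$ costs only a constant factor. Also $b_r(\beta)\ge cd^{-1/2}$. So $a_r\ge d^{-C}J_*^d$ for large $d$.

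Both assertions follow, because $J(0)/J_*=\cos(\varphi-\varphi_1)$. □

**Example 4.1.** For $d=1$, formula (8) gives $a_0=\sin\varphi$ and $a_1=(\sqrt2-\cos\varphi)\tan(\varphi-\varphi_1)$. This is the formula stated in the introduction.

Now let the objectives be independent and let $L_1=L_2$.

- If $d=1$, then $P_0=1/(1+\sqrt{2k})$. For $k=1$ this is $\sqrt2-1$.
- If $d=k=2$, then $P_0=(1+\pi/\sqrt2+\pi/\sqrt3)^{-1}\approx0.199$.
- If $d=k\to\infty$, then $P_0$ is $2^{-d/2}$ up to polynomial factors, and about $d/2$ responses are tied at the optimum.

## 5. Conclusions

Under (2.1)–(2.3), we have found the limiting probability that a weak bilevel problem is solvable, for every correlation in $(-1,1)$ and in all dimensions. Sufficient agreement between the objectives gives stable existence whp. In that regime, the regularization of [11] produces solutions without the hypothesis linking $f$ to $-F$. At every smaller correlation, stable nonexistence has positive limiting probability. Near exact antagonism, the leader's optimum lies whp at a point with $d+1$ tied responses, and no solution exists.

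The results are asymptotic, and we give no rate of convergence. Covariances of unbounded range, non-Gaussian data, and lower-level constraints depending on $x$ are not covered.

## References

[1] A. Aboussoror and P. Loridan, Existence of solutions to two-level optimization problems with nonunique lower-level solutions, J. Math. Anal. Appl. 254 (2001), 348–357.

[2] A. Aboussoror and A. Mansouri, Weak linear bilevel programming problems: existence of solutions via a penalty method, J. Math. Anal. Appl. 304 (2005), 399–408.

[3] R. J. Adler and J. E. Taylor, Random Fields and Geometry, Springer, New York, 2007.

[4] J.-M. Azaïs and M. Wschebor, Level Sets and Extrema of Random Processes and Fields, Wiley, Hoboken, 2009.

[5] J. Bolte, Q.-T. Le, E. Pauwels and S. Vaiter, Geometric and computational hardness of bilevel programming, arXiv:2407.12372.

[6] K. Bulinski, L. White and H. Nguyen, Pure or unstable: a generic dichotomy for strong Stackelberg commitments, arXiv:2606.17415.

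[7] Q. Cao, B. Zeng, S. Zeng and J. Zhang, Single-loop gradient algorithms for pessimistic bilevel optimization problems, arXiv:2609.11183.

[8] C. Dombry and Z. Kabluchko, Random tessellations associated with max-stable random fields, Bernoulli 24 (2018), 30–52.

[9] H. Th. Jongen and V. Shikhman, Bilevel optimization: on the structure of the feasible set, Math. Program. 136 (2012), 65–89.

[10] Z. Kabluchko, M. Schlather and L. de Haan, Stationary max-stable fields associated to negative definite functions, Ann. Probab. 37 (2009), 2042–2065.

[11] H. Keraoui, F. E. Saissi and A. Aboussoror, Stability and existence of solutions for weak bilevel optimization problems, Appl. Set-Valued Anal. Optim. 6 (2024), 179–192.

[12] G. Last and M. Penrose, Lectures on the Poisson Process, Cambridge University Press, Cambridge, 2017.

[13] J. Letchford, D. Korzhyk and V. Conitzer, On the value of commitment, Auton. Agents Multi-Agent Syst. 28 (2014), 986–1016.

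[14] M. B. Lignola and J. Morgan, Inner regularizations and viscosity solutions for pessimistic bilevel optimization problems, J. Optim. Theory Appl. 173 (2017), 183–202.

[15] G. Lindgren, Local maxima of Gaussian fields, Ark. Mat. 10 (1972), 195–218.

[16] R. Lucchetti, F. Mignanego and G. Pieri, Existence theorems of equilibrium points in Stackelberg games with constraints, Optimization 18 (1987), 857–866.

[17] J. A. Mirrlees, The theory of moral hazard and unobservable behaviour: Part I, Rev. Econom. Stud. 66 (1999), 3–21.

[18] V. I. Piterbarg, Asymptotic Methods in the Theory of Gaussian Processes and Fields, American Mathematical Society, Providence, 1996.

[19] Y. Rinott and M. Scarsini, On the number of pure strategy Nash equilibria in random games, Games Econom. Behav. 33 (2000), 274–293.

[20] O. Stein and A. Zemkoho, A true single-level reformulation for pessimistic bilevel optimization, arXiv:2609.38014.

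[21] B. von Stengel and S. Zamir, Leadership games with convex strategy sets, Games Econom. Behav. 69 (2010), 446–457.

[22] R. A. Vitale, The Wills functional and Gaussian processes, Ann. Probab. 24 (1996), 2172–2178.
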